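# On the Zeros of Tall Two-Rate Linear Systems with Sparse Parameter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tall linear system, with some outputs measured at every step and the others at every $N$-th step, has no finite nonzero zeros when all its parameters are generic. This paper examines how far that theory extends when some parameters are fixed at zero and the others are generic. The benchmark is the periodic system with the same sparsity pattern and independent parameters at each phase, whose zeros are counted by matchings in a time-unfolded graph. For $N=2$ the problem is solved for every pattern. The benchmark gives the correct normal rank and geometric multiplicities at the origin and at infinity. The finite nonzero zeros that it misses all come from one combinatorial configuration. A system with $n$ states has at most $n/2$ of them, and this bound is attained. For every $N\ge3$, examples show that this description fails. Two tall patterns can have isomorphic unfolded graphs and different normal ranks. They can also have isomorphic unfolded graphs while one has no finite nonzero zeros and the other has $n-2N-10$.

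## I. Introduction

Models for mixed-frequency data usually have many more outputs than inputs, and their outputs arrive at different rates. The zeros of such a model are defined through the time-invariant system obtained by blocking [4]. Absence of zeros simplifies identification and input reconstruction, and it is the generic situation for tall single-rate systems [1].

Zamani, Bottegal and Anderson [13] proved the corresponding result for two output rates with any ratio $N$. A tall blocked system generically has no finite nonzero zeros. Its normal rank and its multiplicities at the origin and at infinity follow from the dimensions and the blocking delay. Their main difficulty is that blocking repeats parameters, so the blocked matrices are not themselves generic. Coprime rates are considered in [14], and blocked single-rate networks in [15].

In [13], every entry of every parameter matrix is free. This excludes models with prescribed lags, delay lines or a network topology. For single-rate systems, such zero patterns are well understood: the generic rank and the generic number of zeros can be read from a graph [9], [12]. Repetition of parameters is also harmless for the ranks of patterned block triangular Toeplitz matrices [11]. It is natural to ask whether [13] can be improved in the same way, with matchings in place of dimension counts.

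The objective of this paper is to find the rate ratios for which this is possible. For $N=2$ we determine, for every pattern, the generic normal rank, the finite nonzero zeros, and the geometric multiplicities at the origin and at infinity. Repetition of parameters creates exactly one new source of zeros, which we call a *twin block*. For every $N\ge3$, including the monthly and quarterly case $N=3$, we construct tall patterns on which the matching description fails. The unfolded graph no longer determines even the normal rank. The matching count can also predict no finite nonzero zeros when there are $n-2N-10$, out of a possible $n$.

Several earlier ideas are related. Time-unfolded graphs, and gaps between time-invariant and time-varying structured systems, were studied for controllability by Murota and Poljak [10]. Our rank statement for $N=2$ is close to the theory of generic matrices partitioned into $2\times2$ blocks, due to Iwata and Murota and developed by Hirai and Iwamasa [7]. Those results concern rank, whereas zeros require the common factors of all maximal minors. Determining these factors is our main technical step. The simplest twin blocks express the aliasing familiar from pathological sampling [8]. To our knowledge, the classification at $N=2$ and the location of the threshold are new.

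Section II formulates the problem and treats the normal rank and the finite nonzero zeros. Section III treats the origin and infinity, and Section IV concludes. The main factorization result is proved in the appendix.

## II. Blocked systems with sparse parameters: finite nonzero zeros

Consider the system

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k),\\
y^f(k)&=C^fx(k)+D^fu(k),\\
y^s(k)&=C^sx(k)+D^su(k),\qquad k\equiv0\pmod N,
\end{aligned}\tag{1}
$$

where $N\ge2$ and $x,u,y^f,y^s$ have dimensions $n,m,p_1,p_2$. It is *tall* if $Np_1+p_2>Nm$.

For $\tau\in\{1,\dots,N\}$, group the inputs and measured outputs at times $\tau,\dots,\tau+N-1$, and take $x(\tau)$ as the state. This gives the blocked system $\Sigma_\tau$ of [13], with system matrix

$$
M_\tau(Z)=\begin{bmatrix}ZI-A_\tau&-B_\tau\\ C_\tau&D_\tau\end{bmatrix},\qquad A_\tau=A^N .
$$

**Definition II.1.** The *zero polynomial* $\chi_\tau$ is the greatest common divisor (gcd) of the minors of $M_\tau(Z)$ whose order is the normal rank. Its roots are the finite zeros. Finite nonzero zeros are counted with their multiplicity in $\chi_\tau$.

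There are at most $n$ finite zeros. For $Z\ne0$, the kernel of $M_\tau(Z)$ is isomorphic to the space of two-sided complex trajectories with all measured outputs zero and

$$
(x,u)(k+N)=Z\,(x,u)(k). \tag{2}
$$

**Definition II.2.** A *pattern* declares each entry of the six matrices in (1) to be either zero or a free parameter. A property is *generic* if it holds outside a proper algebraic set of parameter vectors $\theta$. The *periodic relaxation* has the same pattern, but each parameter takes independent values at the $N$ phases of a period. It is blocked in the same way.

Introduce further indeterminates $E=\operatorname{diag}(e_1,\dots,e_n)$. The *unfolded matrix* $W$ has a column for each component of $x(t)$ and $u(t)$, $t\in\mathbb Z/N$. Its rows are the coefficients of

$$
\begin{aligned}
&Ex(t+1)-Ax(t)-Bu(t), &&t\in\mathbb Z/N,\\
&C^fx(t)+D^fu(t), &&t\in\mathbb Z/N,\\
&C^sx(t)+D^su(t), &&t=0 .
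\end{aligned}\tag{3}
$$

We absorb the minus signs into the indeterminates and call the entries $e_i$ *clock entries*. For the relaxation, all nonzero entries, including the clock entries, are distinct indeterminates.

A row *meets* a column if their common entry is nonzero. This relation defines a bipartite graph, the *unfolded graph*. Its vertices are labelled by time and by kind (state, input, fast output or slow output), and its clock edges are marked. The graph does not record which entries are equal.

Let $\nu(\cdot)$ denote the size of a maximum matching. For a square submatrix $K$ with a perfect matching, let $\delta(K)$ be the largest minus the smallest number of clock entries in such a matching. For a nonzero polynomial $f$, let $\delta(f)$ be the largest minus the smallest total clock degree of its monomials. Then $\delta(ff')=\delta(f)+\delta(f')$.

The following lemma is a form of the standard relation between blocked and cyclic representations [4].

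**Lemma II.1.** Let $r$ be the rank of $W$ over the field of rational functions, and let $g(e,\theta)$ be the gcd of its minors of order $r$. Generically, $M_\tau$ has normal rank $r-(N-1)n$ and has $\delta(g)/N$ finite nonzero zeros. More precisely, if the state equation is parametrized by $(E^{-1}A,E^{-1}B)$, then generically $\chi_\tau(z^N)$ equals $g(ze,\theta)$ up to a factor $cz^j$ with $c\ne0$. The same holds for the relaxation.

*Proof.* Write (3) for $t=\tau,\dots,\tau+N-1$, with the slow rows at $t=N$. Put $E=I$ and $x(\tau+N)=Zx(\tau)$, and call the resulting matrix $W_\tau(Z)$. Eliminating the intermediate states by invertible row and column operations gives

$$
W_\tau(Z)\sim\operatorname{diag}\big(I_{(N-1)n},\,M_\tau(Z)\big). \tag{4}
$$

For $Z=z^N$, multiply the columns of time $t$ by $z^t$ and the rows of time $t$ by $z^{-t}$. The result is $W$ with $E=zI$. Dividing each state row by its $e_i$ shows that $W(ze,\theta)$ corresponds in this way to $(E^{-1}A,E^{-1}B)$, which is a generic pair with the given pattern.

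Write the minors of order $r$ as $gh_i$, where the $h_i$ have no common factor. The substitution $e\mapsto ze$ is an automorphism of $\mathbb R[e,\theta,z^{\pm1}]$. By Gauss's lemma, the $h_i(ze,\theta)$ therefore generate the unit ideal of $\mathbb R(e,\theta)[z^{\pm1}]$. The corresponding Bézout identity survives generic specialization of $(e,\theta)$. Hence the specialized gcd is $g(ze,\theta)$, which has $\delta(g)$ nonzero roots. ∎

A square matrix is *fully indecomposable* if deleting any one row and any one column leaves a perfect matching. A $1\times1$ matrix is required to be nonzero. The graph of such a matrix is connected, and each edge lies in a perfect matching. We use two classical results.

**Theorem II.1 (Dulmage–Mendelsohn [5], [9]; Frobenius [6], [3]).**

1. The rows and columns of any matrix can be permuted, in polynomial time, into the form
$$
\begin{bmatrix}T&0&0\\ *&S&0\\ *&*&F\end{bmatrix}.
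$$
After deletion of any one row, $T$ has a matching covering its columns, and the same holds for $F^{\mathsf T}$. The matrix $S$ is block lower triangular with fully indecomposable diagonal blocks $S_j$. Every maximum matching consists of a matching of $T$ covering its columns, a perfect matching of $S$, and a matching of $F$ covering its rows. Parts may be empty, and a square matrix with a perfect matching has only the part $S$.
2. A fully indecomposable matrix whose nonzero entries are distinct indeterminates has an irreducible determinant.

From now on $T,S,F$ are the parts of $W$. Let $g_T$ and $g_F$ be the gcds of the maximal minors of $T$ and $F$, with empty minors equal to one. If $W$ has rank $\nu(W)$, the first statement gives

$$
g=g_T\,\det S\;g_F . \tag{5}
$$

The next proposition is the usual structured-systems argument [9], and serves as our benchmark.

**Proposition II.1.** The relaxation generically has normal rank $\nu(W)-(N-1)n$ and has $\frac1N\sum_j\delta(S_j)$ finite nonzero zeros.

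*Proof.* Different matchings give different monomials, so the rank is $\nu(W)$ and $\delta(\det S_j)=\delta(S_j)$. Each indeterminate of $T$ lies in a single row, and some nonzero maximal minor omits that row. Thus $g_T=1$, and likewise $g_F=1$. Apply (5) and Lemma II.1. ∎

Time invariance can add zeros to this count, as the following example shows.

**Example II.1.** A *delay line* of length $j$ on a signal $s=s^{(0)}$ consists of states $s^{(1)},\dots,s^{(j)}$ with $s^{(l)}(k+1)=\gamma_l s^{(l-1)}(k)$. Each gain is a separate free parameter.

Take one input and a delay line of length $n=Nq$ on it, with $q\ge1$. Use the fast output

$$
y^f=d_0u+d_1u^{(N)}+\dots+d_qu^{(qN)}
$$

and $N-1$ slow outputs whose coefficients are all free. This system is tall.

The trajectories satisfying (2) form an $N$-dimensional space. On it, $y^f(k)=\psi(Z^{-1})u(k)$ for a generic polynomial $\psi$ of degree $q$. If $\psi(Z^{-1})\ne0$, the kernel is trivial. If $\psi(Z^{-1})=0$, only the $N-1$ slow equations remain. So there are $q$ distinct finite nonzero zeros.

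In the relaxation, the fast equations are $\psi_t(Z^{-1})u(t)=0$ with independent generic polynomials $\psi_t$. At most one phase $u(t)$ can therefore be nonzero. A slow output multiplies that phase by a nonzero Laurent polynomial with its own free coefficients, which generically does not vanish at the same $Z$. Hence the relaxation has no finite nonzero zeros.

### A. Case $N=2$

Let $\widehat W$ be $W$ with the slow rows included at both times. The shift $\sigma:t\mapsto t+1$ is an involution without fixed points on the rows and on the columns of $\widehat W$. Each indeterminate occurs exactly twice, at positions $(r,c)$ and $(\sigma r,\sigma c)$.

**Lemma II.2.** In the determinant of a square submatrix of $\widehat W$, perfect matchings with the same monomial have the same sign. Consequently, rank equals $\nu$ for every submatrix of $\widehat W$, even after some entries are replaced by zero.

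*Proof.* Let $\mu$ and $\mu'$ have the same monomial. If an edge belongs to $\mu\setminus\mu'$, counting the occurrences of its indeterminate shows that its shift belongs to $\mu'\setminus\mu$, and conversely. Thus $\sigma$ permutes the alternating cycles of $\mu\triangle\mu'$.

Orient the edges of $\mu$ from rows to columns and those of $\mu'$ from columns to rows. The shift reverses this orientation. If it mapped a cycle to itself, it would act on that cycle as a reflection. It would then fix a vertex or exchange the ends of an edge, and both are impossible.

The cycles therefore occur in pairs of equal length. A cycle with $2l$ edges contributes $(-1)^{l-1}$ to the relative sign, so the relative sign is $+1$. ∎

This settles the rank. The maximal minors may nevertheless have common factors, and the next definition describes their source.

**Definition II.3.** A fully indecomposable submatrix $K$ of $T$ is a *twin block* if:

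1. $\sigma K$ is a submatrix of $T$ sharing no row or column with $K$;
2. some set $X$ of columns of $T$, containing those of $K$ and $\sigma K$, is met by exactly $|X|+1$ rows of $T$;
3. within $X$, the rows of $K$ meet only columns of $K$, and the rows of $\sigma K$ meet only columns of $\sigma K$.

Twin blocks of $F$ are defined by transposition. Twin blocks come in pairs $\{K,\sigma K\}$, and $\mathcal K$ denotes a set containing one member of each pair in $T$ or $F$.

Informally, $X$ has only one spare equation, while two identical blocks become singular together. The main step is that nothing else can happen.

**Proposition II.2.** Up to a nonzero constant, $g_Tg_F=\prod_{K\in\mathcal K}\det K$. No indeterminate occurs in two factors of this product. The set $\mathcal K$ can be found by polynomially many matching computations.

*Proof.* See the appendix. ∎

**Theorem II.2.** Let $N=2$. For every pattern and each $\tau$, the generic normal rank of $M_\tau$ is $\nu(W)-n$, and, up to a nonzero constant,

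$$
g=\prod_j\det S_j\ \prod_{K\in\mathcal K}\det K. \tag{6}
$$

The generic number of finite nonzero zeros is

$$
\frac12\sum_j\delta(S_j)+\frac12\sum_{K\in\mathcal K}\delta(K). \tag{7}
$$

In particular, $\Sigma_\tau$ generically has no finite nonzero zeros if and only if every $\delta(S_j)$ and every $\delta(K)$ vanishes.

*Proof.* By Lemma II.2, $W$ has rank $\nu(W)$ and $\delta(\det K)=\delta(K)$ for every square submatrix with a perfect matching. Combine (5), Proposition II.2 and Lemma II.1. ∎

Each $\delta$ in (7) is computed by two weighted matchings. The first sum is the count for the relaxation. We call the zeros contributed by twin blocks *extra zeros*.

**Corollary II.1.** Let $N=2$.

1. There are at most $n/2$ extra zeros. For every even $n\ge2$, a tall pattern attains this bound.
2. The extra zeros do not depend on the values of the free entries of $C^s$ and $D^s$.
3. If all diagonal entries of $A$ are free, there are no extra zeros.

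*Proof.* The number $\delta(K)$ is at most the number of clock indeterminates in $K$. Different members of $\mathcal K$ use different indeterminates, so $\sum_K\delta(K)\le n$. Example II.1 attains the bound.

The shift of a slow row is not a row of $W$. Hence a twin block contains no slow row, which proves the second statement.

For the third, suppose a twin block $K$ contains the clock entry in state row $(i,t)$ and column $x_i(t+1)$. If $K$ lies in $T$, that row meets the column $x_i(t)$ of $\sigma K$ through the entry $A_{ii}$. If $K$ lies in $F$, that column meets the row $(i,t+1)$ of $\sigma K$ through $A_{ii}$. Either case violates Definition II.3, so $\delta(K)=0$. ∎

### B. Case $N\ge3$

We now show that the ratio two is the limit of these results.

**Theorem II.3.** Let $N\ge3$, $m=3$, $p_1=1$ and $p_2=2N+1$, so that the system is tall. For every $q\ge0$ there are two patterns $\mathcal P$ and $\mathcal P'$ with $n=2N+10+q$ and with isomorphic unfolded graphs, such that the following hold generically for every $\tau$.

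1. For $\mathcal P'$, and for the relaxations of both patterns, $M_\tau(Z)$ has full column rank $n+3N$ at every finite $Z\ne0$.
2. If $q=0$, then $\mathcal P$ has normal rank $n+3N-1$.
3. If $q\ge1$, then $\mathcal P$ has normal rank $n+3N$ and exactly $q$ distinct finite nonzero zeros. They are the roots of a polynomial that ranges over all real polynomials of degree at most $q$ as the coefficients of one slow output vary.

*Proof.* We first construct the patterns. The fast output is a free multiple of $u_3$, and $u_3$ enters nowhere else. Put delay lines of length $N$ on $u_1$ and $u_2$, and add the four states

$$
\begin{aligned}
h_0(k+1)&=\alpha_0u_1(k)+\beta_0u_2(k),\\
h_1(k+1)&=\alpha_1u_1(k)+\beta_1u_2^{(1)}(k),\\
h_2(k+1)&=\alpha_2u_1^{(1)}(k)+\beta_2u_2(k),\\
h_3(k+1)&=\alpha_3u_1(k)+\beta_3u_2(k).
\end{aligned}
$$

Put delay lines of length two on $h_0$ and $h_3$, and of length one on $h_1$ and $h_2$. Finally, add the states

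$$
w_i(k+1)=a_iw_i(k)+b_iu_1(k),\qquad i=1,\dots,q .
$$

This makes $2N+10+q$ states. In $\mathcal P$, the first $2N$ slow outputs are free multiples of

$$
h_0,\ h_0^{(2)},\ h_1,\ h_1^{(1)},\ h_2,\ h_2^{(1)},\qquad u_1^{(l)},\ u_2^{(l)}\quad(4\le l\le N).
$$

If $q=0$, the last slow output is a second free multiple of $h_0$. If $q\ge1$, it is $c_0u_1^{(1)}+\sum_ic_iw_i$. The pattern $\mathcal P'$ differs only in that $h_3^{(2)}$ is measured in place of $h_0^{(2)}$.

To compare the graphs, exchange the columns $h_0(-2)$, $h_0^{(1)}(-1)$, $h_0^{(2)}(0)$ with the corresponding columns for $h_3$. Exchange also the state rows that define these variables. Since $-2\not\equiv0\pmod N$, the only output row meeting any of these columns is the one that was moved. The exchange is thus an isomorphism of unfolded graphs, and it preserves all labels and marks.

Now fix $Z\ne0$ and consider a trajectory satisfying (2). The fast output vanishes exactly when $u_3=0$. Put $U_l=u_1(-l)$ and $V_l=u_2(-l)$ for $1\le l\le N$. These values are free, and they determine $u_1$, $u_2$ and all states other than the $w_i$.

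In $\mathcal P$, the first $2N$ slow outputs vanish exactly when $U_l=V_l=0$ for $l\ge4$ and

$$
\begin{aligned}
V_1&=\lambda_0U_1, & V_2&=\lambda_1U_1, & V_1&=\lambda_2U_2,\\
V_3&=\lambda_0U_3, & V_3&=\lambda_1U_2, & V_2&=\lambda_2U_3 .
\end{aligned}\tag{8}
$$

Here $\lambda_j=-\alpha_j/\beta_j$, after the first gains of the input delay lines are absorbed into $\beta_1$ and $\alpha_2$. Although (8) has six equations in six unknowns, its solutions form the line

$$
(U_1,U_2,U_3)=\vartheta(\lambda_2,\lambda_0,\lambda_1),\qquad
(V_1,V_2,V_3)=\vartheta(\lambda_0\lambda_2,\lambda_1\lambda_2,\lambda_0\lambda_1). \tag{9}
$$

For $q=0$ the kernel is therefore one-dimensional at every $Z\ne0$. This proves statement 2.

In $\mathcal P'$, the equation $V_3=\lambda_0U_3$ becomes $V_3=\lambda_3U_3$. The other five equations still give (9), and the new one forces $\vartheta=0$. In either relaxation, the six equations have independent coefficients, because the phases $-1,-2,-3$ are distinct. Again they have only the zero solution.

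In these cases all inputs vanish, as do all states other than the $w_i$. The multipliers of the $w_i$ over one period are distinct, so (2) allows at most one of them to be nonzero. The last output forces that one to vanish. This proves statement 1.

It remains to treat $\mathcal P$ with $q\ge1$. Put $\pi(a)=\lambda_2+\lambda_0a+\lambda_1a^2$. Equations (2) and (9) give

$$
(Z-a_i^N)\,w_i(0)=\vartheta Zb_i\pi(a_i).
$$

If $Z=a_i^N$ for some $i$, then $\vartheta=0$ and the trajectory vanishes as before. Otherwise, a nonzero trajectory with zero outputs exists exactly when $Z$ is a root of

$$
\varphi(Z)=c_0\gamma\lambda_2\prod_{i}(Z-a_i^N)+Z\sum_ic_ib_i\pi(a_i)\prod_{j\ne i}(Z-a_j^N),
$$

where $\gamma$ is the first gain in the delay line of $u_1$. Up to nonzero factors, the polynomials multiplying $c_0,\dots,c_q$ are the Lagrange basis for the nodes $0,a_1^N,\dots,a_q^N$. Hence $\varphi$ ranges over all real polynomials of degree at most $q$. Generically it has $q$ distinct roots, none of which is a node. This proves statement 3. ∎

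**Remark 1.** Formula (6) cannot be repaired for $N\ge3$ by allowing more shifted copies of a block. In statement 3, all $\delta(S_j)$ vanish by Proposition II.1. A block with a shifted copy in $W$ contains no slow row. Yet the zeros move freely with the coefficients of one slow output.

Adding sensors is proposed in [13] as a way to remove zeros. The next result gives its exact worst-case cost for sparse systems. Here the initial pattern may have $p_2=0$.

**Proposition II.3.** Let $N\ge2$, and suppose that a pattern generically has full column normal rank. After $N$ slow outputs with all coefficients free are added, there are generically no finite nonzero zeros. The number $N$ cannot be replaced by $N-1$.

*Proof.* Each indeterminate occurs at most $N$ times in $W$, so each irreducible factor of $g$ has exponent at most $N$. By the argument of Lemma II.1, distinct irreducible factors generically give simple and disjoint sets of nonzero roots. At each finite nonzero zero, the kernel of $M_N(Z)$ therefore has dimension at most $N$.

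A kernel vector with zero state component would lie in the kernel for every $Z$. Hence each kernel projects injectively to the state at a slow sampling time. A generic $N\times n$ matrix is injective on each of these finitely many subspaces, so the added outputs remove all these zeros. Example II.1 shows that $N-1$ outputs may fail. ∎

## III. Blocked systems with sparse parameters: zeros at the origin and infinity

As in [13], multiplicity at these two points means geometric multiplicity. At the origin it is the normal rank minus $\operatorname{rank}M_\tau(0)$. At infinity it is the normal rank minus $n+\operatorname{rank}D_\tau$.

### A. Case $N=2$

Obtain $W_\tau^0$ from $W$ by replacing with zero the clock entries in the rows of time $\tau+1$. Obtain $W_\tau^\infty$ by deleting the state rows of time $\tau+1$ and the columns of $x(\tau)$.

**Theorem III.1.** Let $N=2$. For every pattern, the generic multiplicities of $\Sigma_\tau$ at the origin and at infinity are, respectively,

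$$
\nu(W)-\nu(W_\tau^0)\qquad\text{and}\qquad\nu(W)-n-\nu(W_\tau^\infty).
$$

They coincide with those of the relaxation.

*Proof.* The row scaling and elimination of Lemma II.1 give, generically,

$$
\operatorname{rank}W_\tau^0=n+\operatorname{rank}M_\tau(0),\qquad
\operatorname{rank}W_\tau^\infty=n+\operatorname{rank}D_\tau .
$$

By Lemma II.2 these ranks are matching numbers, as they are for the relaxation. In both cases the normal rank is $\nu(W)-n$. ∎

### B. Case $N\ge3$

**Theorem III.2.** For every $N\ge3$, there are two tall patterns with isomorphic unfolded graphs whose systems $\Sigma_N$ have different generic multiplicities both at the origin and at infinity.

*Proof.* Take $\mathcal P$ and $\mathcal P'$ from Theorem II.3 with $q=0$. For $\tau=N$, the slow outputs are read at the start of the block. Since $D^s=0$, only the fast outputs contribute to $D_N$, and its rank is $N$. The multiplicities at infinity are thus $2N-1$ and $2N$.

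A vector in the kernel of $M_N(0)$ produces zero outputs and a zero final state. The fast output and the two input delay lines force all inputs in the block to vanish. Every state is a combination of the preceding $N$ inputs, so $A^N=0$. The kernel is therefore $\ker C^s\times\{0\}$, of dimension $n-2N=10$ for both patterns. The multiplicities at the origin are $9$ and $10$. ∎

Table I collects the results.

**Table I.** Generic behaviour of a two-rate pattern, compared with its periodic relaxation.

| Quantity | $N=2$ | Each $N\ge3$ |
|---|---|---|
| Normal rank | Always equal | Not determined by the unfolded graph |
| Multiplicities at $0$ and $\infty$ | Always equal | Not determined by the unfolded graph |
| Additional finite nonzero zeros | Exactly those of twin blocks; at most $n/2$ | Can number $n-2N-10$ |
| Dependence of additional zeros on slow parameters | None | Can be placed freely by one slow output |

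## IV. Conclusions

The generic zero theory of tall two-rate systems was examined under arbitrary sparsity patterns. For the rate ratio two, matchings and the time shift give a complete answer, and twin blocks are the only source of zeros caused by time invariance. For every larger ratio, there are tall patterns whose normal rank is not determined by the unfolded graph, and others for which the matching count misses $n-2N-10$ zeros.

These examples do not exclude a more elaborate test for $N\ge3$ that uses the equalities among the entries, and no such test is given here. They also rely on states without self-loops. We leave open whether a free diagonal in $A$ restores the matching count for $N\ge3$, as it does for $N=2$. This would cover models, such as the autoregressions discussed in [2], whenever every state depends on its own previous value.

## Appendix: Proof of Proposition II.2

We treat $T$; the argument for $F$ is its transpose. Let $T$ have $k\ge1$ columns. By Theorem II.1 and Lemma II.2, it has rank $k$ even after any one row is deleted.

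### A. Every twin block gives a common factor

Let $K$ be a twin block with column set $X$ as in Definition II.3. Since $K$ and $\sigma K$ are disjoint, the nonzero entries of $K$ are distinct indeterminates. Hence $\det K$ is irreducible.

Work over the fraction field of the polynomial ring modulo $\det K$. There both $K$ and $\sigma K$ are singular. They give two relations, with disjoint supports, among the restrictions to $X$ of the $|X|+1$ rows meeting $X$. The columns in $X$ thus have rank at most $|X|-1$. So $\det K$ divides every maximal minor of $T$.

Every indeterminate of $K$ occurs in $\det K$. The edges carrying these indeterminates form exactly two connected components, namely $K$ and $\sigma K$. Different pairs therefore give nonproportional factors.

### B. Every common factor comes from a twin block

Let $f$ be an irreducible factor of $g_T$. Choose a row $\rho$ of $T$ containing an indeterminate that occurs in $f$. Let $\xi$ be the list of indeterminates in row $\rho$ of $\widehat W$. They occur only in the rows $\rho$ and $\sigma\rho$. Let $\mathbb F$ be the field of real rational functions in all the other indeterminates. Vectors are extended by zero outside their index sets.

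*Step 1: two proportional linear forms.* Every nonzero maximal minor is divisible by $f$, so it uses $\rho$ or $\sigma\rho$. Some nonzero maximal minor omits $\rho$, so $\sigma\rho$ is a row of $T$. The matrix $T'$ obtained by deleting both rows has rank exactly $k-1$.

Let $v$ span the kernel of $T'$ over $\mathbb F$, and let $X$ be its support. Put

$$
\ell=T_\rho v,\qquad \ell'=T_{\sigma\rho}v .
$$

These are linear forms in $\xi$ over $\mathbb F$. They are nonzero, because restoring either row restores rank $k$.

Append $\rho$ or $\sigma\rho$ to $k-1$ independent rows of $T'$. The resulting minors are nonzero $\mathbb F$-multiples of $\ell$ and $\ell'$. Since $f$ has positive degree in $\xi$, it is an $\mathbb F$-multiple of both forms, and $f^2$ does not divide $g_T$. Thus $\ell'=\lambda\ell$ for some nonzero $\lambda\in\mathbb F$. Comparing coefficients gives

$$
v_{\sigma c}=\lambda v_c\quad\text{whenever $\rho$ meets $c$ in $\widehat W$}. \tag{10}
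$$

For nonzero $s\in\mathbb F$, define

$$
X_s=\{c\in X:\ v_{\sigma c}=sv_c\}.
$$

These sets are disjoint, and $\sigma X_s=X_{1/s}$. Let $\Gamma$ be the nonempty set of columns in $X$ met by $\rho$. By (10), $\Gamma\subseteq X_\lambda$, and the columns in $X$ met by $\sigma\rho$ form the set $\sigma\Gamma\subseteq X_{1/\lambda}$.

*Step 2: $\lambda\ne1/\lambda$.* Consider the automorphism of $\mathbb F$ that changes the sign of each clock indeterminate. It acts on $T'$ in the same way as multiplication by $-1$ of all rows and columns of time $1$. The kernel is one-dimensional, so the automorphism sends $v$ to a multiple of the vector obtained by negating its entries of time $1$. Since $\lambda=v_{\sigma c}/v_c$ for $c\in\Gamma$, it sends $\lambda$ to $-\lambda$. Hence $\lambda\ne\pm1$.

*Step 3: two candidate blocks.* The set $X$ is a minimal dependent set of columns of $T'$. By Lemma II.2, every proper subset of $X$ can be matched in $T'$, but $X$ cannot. By Hall's theorem, the set $Y$ of rows of $T'$ meeting $X$ has size $|X|-1$. So exactly $|X|+1$ rows of $T$ meet $X$.

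Let $Q$ be the submatrix with rows $Y$ and columns $X$. It has full row rank, and its kernel is spanned by $v$. Appending the row $\rho$, restricted to $X$, gives a nonsingular square matrix. Let $K$ be the first diagonal block in its decomposition from Theorem II.1. Then $K$ is fully indecomposable, and within $X$ its rows meet only its own columns.

The block $K$ contains $\rho$. Otherwise this nonsingular block would annihilate the restriction of $v$ to its columns, which is nonzero. Using $\sigma\rho$ in place of $\rho$ gives a block $K'$ containing $\sigma\rho$. We must show that $K'=\sigma K$ and that the two blocks are disjoint. Let $R$ and $R'$ be their row sets with $\rho$ and $\sigma\rho$ removed.

*Step 4: row combinations with full support.* Let $\mathcal A$ be the space of row vectors $a$ over $\mathbb F$, supported on $\Gamma$, with $av=0$. Each such vector equals $w(a)Q$ for a unique $w(a)$ indexed by $Y$. The rows in $R$ are independent, and their number is one less than the order of $K$. They therefore span all row vectors that are supported on the columns of $K$ and annihilate $v$. Thus $w(a)$ is supported in $R$.

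For each $r\in R$, the functional $a\mapsto w(a)_r$ is nonzero. To see this, let $\tilde v$ be the column of $K^{-1}$ indexed by $r$. Then

$$
w(a)_r=a\tilde v,\qquad T_\rho\tilde v=0 .
$$

If $a\tilde v=0$ for all $a\in\mathcal A$, then $\tilde v$ is proportional to $v$ on $\Gamma$. Since $T_\rho v\ne0$, it follows that $\tilde v$ vanishes on $\Gamma$. But every entry of $K^{-1}$ is nonzero, by full indecomposability and Lemma II.2. This is a contradiction.

The same reasoning applies to $K'$ and the space $\mathcal A'$ defined with $\sigma\Gamma$. By (10), the rule $a'_{\sigma c}=a_c/\lambda$ is a linear bijection from $\mathcal A$ to $\mathcal A'$. Since $\mathbb F$ is infinite, we can choose $a$ such that

$$
\operatorname{supp}w(a)=R,\qquad \operatorname{supp}w(a')=R'. \tag{11}
$$

*Step 5: differentiation.* Put $\omega=w(a)-w(a')$, so that $\omega Q=a-a'$. Let $\partial$ be differentiation with respect to one indeterminate of $\mathbb F$. By (10) and $av=0$,

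$$
a'\,\partial v=\sum_{c\in\Gamma}\frac{a_c}{\lambda}\big(v_c\,\partial\lambda+\lambda\,\partial v_c\big)=a\,\partial v .
$$

Hence $\omega Q\,\partial v=0$. Differentiating $Qv=0$ now gives $\omega(\partial Q)v=0$. The indeterminate occupies exactly two positions in $\widehat W$, so

$$
\omega_rv_c+\omega_{\sigma r}v_{\sigma c}=0
\quad\text{whenever $r\notin\{\rho,\sigma\rho\}$ meets $c$ in $\widehat W$}. \tag{12}
$$

For nonzero $s\in\mathbb F$, put

$$
Y_s=\{r\in Y:\ \omega_r\ne0,\ \omega_r=-s\,\omega_{\sigma r}\}.
$$

These sets are disjoint, and $\sigma Y_s=Y_{1/s}$. Suppose that $\omega_r\ne0$ and that $r$ meets $c\in X$. By (12), $r\in Y_s$ if and only if $c\in X_s$. Consequently

$$
(\omega|_{Y_s})\,Q=(a-a')|_{X_s}.
$$

By Step 2, the right side is $a$ for $s=\lambda$ and $-a'$ for $s=1/\lambda$. Since $Q$ has full row rank, (11) yields

$$
R=Y_\lambda,\qquad R'=Y_{1/\lambda}=\sigma R .
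$$

The row sets of $K$ and $K'$ are therefore disjoint and are exchanged by $\sigma$.

The columns of each block are precisely the columns in $X$ met by its rows. For $K$ they lie in $X_\lambda$, and for $K'$ they lie in $X_{1/\lambda}$. These two sets are disjoint and are exchanged by $\sigma$. Hence $K'=\sigma K$, the blocks are disjoint, and $K$ is a twin block.

*Step 6: identification of the factor.* Expansion along $\rho$ shows that $\det K$ is a nonzero $\mathbb F$-multiple of $\ell$, and hence of $f$. By Gauss's lemma, $f$ divides $\det K$ in the polynomial ring. Both are irreducible, so they agree up to a constant. Part A and the fact that $f^2\nmid g_T$ now give the product formula.

### C. Disjointness and computation

Each indeterminate has degree at most one in $g_T$, because some nonzero maximal minor omits one of the two rows containing it. The same holds for $g_F$. An indeterminate in a twin block of $T$ has both its occurrences in $T$, so it does not occur in $F$. Thus no two factors share an indeterminate.

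To list the twin blocks of $T$, consider each pair of rows $\{\rho,\sigma\rho\}$ whose deletion reduces the matching number. Find the unique minimal set $X$ of columns that can no longer be matched. It consists of the columns whose removal allows all the others to be matched. Construct $K$ and $K'$ as in Step 3, and retain the pair if the blocks are disjoint and $K'=\sigma K$.

Every retained pair satisfies Definition II.3. Conversely, Part B applied to the determinant of any twin block shows that its pair is retained. All these operations are matching computations. ∎
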